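\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\wt}{wt}
\newcommand{\BO}{\mathcal F_{\rm BO}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}

\begin{document}

\title{Unique Hadamard Completion from a Vanishing Fraction of Random Entries and Sampling Thresholds for Binary Orthogonal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary orthogonal completion asks for an $n\times r$ sign matrix with orthogonal columns when each entry is observed independently with probability $\rho$. For Hadamard matrices, recent experiments show a transition near $\rho=1/2$. We prove that, for large $n$, every Hadamard matrix is with high probability the unique global minimizer of its completion model once $\rho\ge C/\log n$. With a larger constant, this remains true when the observed signs are flipped independently at any fixed rate below $1/2$. For general $r$, fixed $\delta\in(0,1]$ and large $n$, noiseless observations suffice when
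\[
 -\log(1-\rho)\ge(1+\delta)(1-r/n)\log n+C/(\delta\log n).
\]
The leading constant $1$ is optimal in the worst case when $n$ and $n-r$ are powers of two and $n/\log^2n\ll n-r\le n/2$. The proofs rest on a bound for the number of feasible matrices at each Hamming distance from an arbitrary feasible matrix. The results concern global minimizers and do not provide an efficient algorithm.
\end{abstract}

\section{Introduction}

Sign matrices with orthogonal columns serve as hash codes, sensing matrices and experimental designs. For integers $1\le r\le n$, they form the set
\[
 \BO(n,r):=\{X\in\{-1,1\}^{n\times r}:X^\top X=nI_r\}.
\]
We study how many entries are needed to identify a member of this set. Fix an arbitrary $X\in\BO(n,r)$. Each position belongs to the observed set $\cI$ independently with probability $\rho$. Each observed sign is then flipped independently with probability $p\in[0,1/2)$, which gives the data $\widetilde X$. The completion model is
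\begin{equation}\label{eq:model}
 \min_{Y\in\BO(n,r)}f(Y):=\tfrac12\|\mathcal P_{\cI}(Y-\widetilde X)\|_F^2,
\end{equation}
where $\mathcal P_{\cI}$ is the coordinate projection onto $\cI$. We say that \emph{exact completion holds} if $X$ is the unique global minimizer of \eqref{eq:model}. For $p=0$, this means that no other feasible matrix agrees with $X$ on $\cI$. Two cases motivate our results.

\begin{example}[Hadamard completion]
For $r=n$, Lv and Xiao \cite{LX} attack \eqref{eq:model} with a smoothing penalty method. Half of their runs first return a feasible matrix at observation ratios $0.540$, $0.524$, $0.524$ and $0.513$ for $n=32,48,64,96$. These values are close to the ratio $1/2$ suggested by the dimension $n(n-1)/2$ of the orthogonal group. This raises the question of whether the data determine the matrix well below that ratio.
\end{example}

\begin{example}[Partial Hadamard completion]
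For $r<n$, a column can move in directions orthogonal to all columns of $X$. Such a move may change very few entries and thus escape observation. The question is how the required ratio depends on $n-r$. Matrices with $n-r=O(n^{3/4})$ exist for every multiple $n$ of four \cite{Asym}.
\end{example}

\subsection{Related work}

Hadamard completion has been approached numerically by Douglas--Rachford iterations \cite{ABT} and by penalization \cite{LX}. Lv and Xiao prove that, for a large enough penalty parameter, their box-constrained model has the same global minimizers as the discrete problem. Whether those minimizers equal the sampled matrix is a separate question.

The set of positions in which two feasible matrices differ is called a \emph{trade}. Without noise, exact completion holds precisely when $\cI$ meets every trade of $X$. \'O Cath\'ain and Wanless \cite{OW} proved that a trade in a Hadamard matrix has at least $n$ entries. Ferber, Jain and Zhao \cite{FJZ} bounded the number of Hadamard matrices by $2^{(1-c)n^2/2}$ and singled out $2^{o(n^2)}$ as the next target. Asymptotic counts are known when $r$ is much smaller than $n$ \cite{dLL,Davis}. A union bound based on a total count, even one of size $2^{o(n^2)}$, excludes only distant competitors. Exact completion requires control of trades of every size. We know of no earlier completion guarantee for all Hadamard matrices at a vanishing ratio. The analogous statement for Latin squares is false, since they require $\Omega(n^2)$ entries \cite{HQ}.

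Our treatment of dense changes uses the Gaussian inequalities of Regev and Stephens-Davidowitz \cite{RS}, Delsarte's polynomial argument \cite{Del}, and a selection procedure in the style of Kleitman and Winston \cite{KW}. It also uses the polynomial Freiman--Ruzsa theorem \cite{GGMT}, through the principle of Doron and Goodman \cite{DG} that spread measures on $\F_2^D$ mix rapidly. The resulting Proposition~\ref{prop:exceptional} is related to the anti-concentration theorem of Rao and Yehudayoff \cite{RY}. For sparse changes we use Maurey's empirical method, as in \cite{RV}, and nearest-plane decoding \cite{Babai}. The resulting count resembles the Karger-type bounds for linear codes in \cite{KPS}.

\subsection{Contributions}

Fix $\delta\in(0,1]$ and let $n$ be sufficiently large in terms of $\delta$. Below, $C$ denotes an absolute constant.

\begin{enumerate}
\item[i] For every $r$, every $X\in\BO(n,r)$ and every $d\ge1$, the number of feasible matrices at Hamming distance $d$ from $X$ is at most
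\[
 \exp\Bigl(d\Bigl[(1+\delta)\Bigl(1-\frac rn\Bigr)\log n+\frac{C}{\delta\log n}\Bigr]\Bigr)
\]
(Theorem~\ref{thm:count}). In particular, a Hadamard matrix has at most $\exp(Cd/\log n)$ trades of size $d$.

\item[ii] For every Hadamard matrix, exact completion holds with high probability when $\rho(1-2p)^2\ge C/\log n$ (Corollary~\ref{cor:hadamard}). Thus the information-theoretic threshold tends to zero.

\item[iii] We give a sufficient sampling condition for every $r$ (Theorem~\ref{thm:completion}). When $n$ and $n-r$ are powers of two and $n/\log^2n\ll n-r\le n/2$, a construction matches it. The worst-case noiseless threshold is then
\[
 \rho^*=1-n^{-(1+o(1))(1-r/n)}
\]
(Corollary~\ref{cor:threshold}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and known tools. Section~\ref{sec:count} proves the distance bound. Section~\ref{sec:completion} derives the completion guarantees and the matching construction, and Section~\ref{sec:conclusion} states what remains open. The appendix proves the mixing estimate.

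\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the Euclidean norm, $d_H$ for Hamming distance, and $\wt(u)$ for the number of nonzero entries of $u$. A vector is \emph{ternary} if its entries lie in $\{-1,0,1\}$. The columns of $X$ and $Y$ are $x_j$ and $y_j$, and $Y_J$ consists of the columns indexed by $J$. We allow the empty matrix in $\BO(n,0)$. Throughout,
\[
 L:=\log n,\qquad \sigma:=L^{-2},\qquad W:=n/L^{12},\qquad s:=n-r,\qquad \varepsilon:=s/n.
\]
The constants $C_0,C_1,\dots$ are absolute. We assume that $n$ exceeds a sufficiently large absolute constant, or a constant depending only on $\delta$ when $\delta$ is present.

The first lemma is a standard uncertainty estimate. For $s=0$ it gives the trade bound of \cite{OW}.

\begin{lemma}\label{lem:distance}
If $A\in\BO(n,k)$ and $z\ne0$ is ternary with $A^\top z=0$, then $\wt(z)\ge n/(n-k)$. If $X,Y\in\BO(n,r)$ differ in exactly $t\ge1$ columns, then
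\[
 d_H(X,Y)\ge\frac{tn}{s+t}\ge\frac n{s+1}.
\]
\end{lemma}

\begin{proof}
The orthogonal projection $P=I_n-AA^\top/n$ fixes $z$ and has diagonal entries $1-k/n$. For $z_i\ne0$, Cauchy--Schwarz gives $1=\langle Pe_i,z\rangle^2\le(1-k/n)\wt(z)$. For the second claim, apply this to each nonzero $(x_j-y_j)/2$, with $A$ formed by the $r-t$ common columns.
\end{proof}

A \emph{lattice} will mean a subgroup of $\Z^n$ of any rank. For $\lambda>0$, define the Gaussian mass and its one-dimensional value by
\[
 \Theta_\lambda(S):=\sum_{z\in S}e^{-\lambda\|z\|^2},\qquad
 \vartheta(\lambda):=\sum_{k\in\Z}e^{-\lambda k^2}\le1+\sqrt{\pi/\lambda}.
\]
A lattice $\Lambda$ of rank at most $m$ projects injectively onto some set of at most $m$ coordinates. Hence
\begin{equation}\label{eq:massrange}
 1\le\Theta_\lambda(\Lambda)\le\vartheta(\lambda)^m.
\end{equation}
The \emph{discrete Gaussian} on a lattice $M$ is the random vector $Z$ with $\Pr(Z=z)=e^{-\lambda\|z\|^2}/\Theta_\lambda(M)$ for $z\in M$. For a homomorphism $\chi:M\to\R/\Z$, put $g_M(\chi):=\mathbb E\,e^{2\pi i\chi(Z)}$.

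Items (i) and (ii) below are due to Regev and Stephens-Davidowitz \cite{RS}, and (iii) is standard. We include the short proof.

\begin{lemma}\label{lem:gaussian}
Let $M,N\subseteq\Lambda$ be lattices and write $\Theta=\Theta_\lambda$.
\begin{enumerate}
\item[i.] $0\le g_M\le1$ and $g_M(\chi\pm\chi')\ge g_M(\chi)^2g_M(\chi')^2$.
\item[ii.] $\Theta(M\cap N)/\Theta(M)\ge\Theta(N)/\Theta(\Lambda)$.
\item[iii.] $\Theta(M+u)\ge e^{-\lambda\|u\|^2}\Theta(M)$ for every $u\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a lattice $K$ and $\xi\in\R^n$, let $\varphi(\xi)$ be either $\Theta(K+\xi)/\Theta(K)$ or $g_K(\langle\xi,\cdot\rangle)$. The map $(z,z')\mapsto(z+z',z-z')$ is a bijection from $K^2$ onto the pairs that lie in a common coset of $2K$ in $K$. Therefore
\[
 \varphi(\xi)\varphi(\xi')=\sum_{c\in K/2K}h_c(\xi+\xi')h_c(\xi-\xi'),
\]
where $\Theta(K)h_c(\zeta)$ equals $\sum_{u\in c}e^{-\lambda\|u+\zeta\|^2/2}$ or $\sum_{u\in c}e^{-\lambda\|u\|^2/2+\pi i\langle\zeta,u\rangle}$, respectively. Both are real, since $c=-c$. Taking $\xi'=0$ gives $\varphi=\sum_ch_c^2\ge0$. Cauchy--Schwarz then yields
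\begin{equation}\label{eq:RS}
 \varphi(\xi)^2\varphi(\xi')^2\le\varphi(\xi+\xi')\varphi(\xi-\xi').
\end{equation}
Every homomorphism $M\to\R/\Z$ has the form $\langle\xi,\cdot\rangle$, so (i) follows.

For (ii), take $K=M\cap N$ and the first choice of $\varphi$. By \eqref{eq:RS}, $2\varphi(\xi)\varphi(\xi')\le\varphi(\xi+\xi')+\varphi(\xi-\xi')$. Sum over $\xi\in M/K$ and $\xi'\in N/K$. Both maps $(\xi,\xi')\mapsto\xi\pm\xi'$ are injective into $\Lambda/K$, so $\Theta(M)\Theta(N)\le\Theta(K)\Theta(\Lambda)$.

For (iii), pair $z$ with $-z$ and use $\cosh(2\lambda\langle z,u\rangle)\ge1$.
\end{proof}

The last tool is a Fourier form of the mixing principle in \cite{DG}. The appendix derives it from published results.

\begin{lemma}\label{lem:mixing}
Let $0<\eta\le1/2$. Let $\mu$ be a probability measure on $\F_2^D$ that gives mass at most $2^{1-\eta b}$ to every affine subspace of codimension $b$, for every $b$. For $K\ge1$, at most $\exp(\eta D+\eta^{-C_1}K)$ characters $\chi$ satisfy $|\widehat\mu(\chi)|\ge e^{-K}$, where $\widehat\mu$ is normalized by $\widehat\mu(0)=1$.
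\end{lemma}

\section{Sparse Changes, Gaussian Mass, and Distance Bounds}\label{sec:count}

We bound the number of choices for a single column, then for a block of heavily changed columns, and finally for the whole matrix.

\subsection{Counting changes in one column}

\begin{lemma}\label{lem:prediction}
Let $\Pi$ be an orthogonal projection on $\R^n$ with all diagonal entries equal to $1-\alpha$. Let $\cL$ be a set of ternary vectors of weight $w\ge1$ such that $\|\Pi(u-v)\|^2\le\sigma^2w/4$ for all $u,v\in\cL$. Then $|\cL|\le(6n)^{(\alpha+2\sigma)w}$.
\end{lemma}

\begin{proof}
Assume $\cL\neq\emptyset$ and let $U$ be uniform on $\cL$. Order the coordinates so that the Shannon entropies satisfy $H(U_1)\ge\dots\ge H(U_n)$. With $\pi_i=\Pr(U_i\ne0)$, we have $H(U_i)\le\pi_i\log(2e/\pi_i)$ and $\sum_i\pi_i=w$. Concavity gives $\sum_iH(U_i)\le w\log(6n)$.

Put $b_i=\Pi e_i$. Scan $i=1,\dots,n$, and place $i$ in a set $T$ if $b_i$ has distance at least $\sqrt\sigma$ from the span of $\{b_l:l\in T,\ l<i\}$. Let $S$ be the complement of $T$. For $m\le n$, let $P$ project orthogonally onto the span of $\{b_l:l\in T\cap[m]\}$, where $[m]=\{1,\dots,m\}$. Then
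\[
 (1-\alpha)m=\sum_{i\le m}\|b_i\|^2\le\sum_{i\le n}\|Pb_i\|^2+\sigma m=|T\cap[m]|+\sigma m.
\]
Thus $|S\cap[m]|\le(\alpha+\sigma)m$ for every $m$. Summation by parts gives
\begin{equation}\label{eq:HS}
 H(U_S)\le\sum_{i\in S}H(U_i)\le(\alpha+\sigma)w\log(6n).
\end{equation}

Next fix $v\in\cL$ and count the $u\in\cL$ with $u_S=v_S$. Let $(q_i)_{i\in T}$ be the Gram--Schmidt orthonormalization of $(b_i)_{i\in T}$. The vector $z=u-v$ is supported on $T$, and for $i\in T$,
\[
 \langle\Pi z,q_i\rangle=z_i\langle b_i,q_i\rangle+\sum_{l\in T,\ l>i}z_l\langle b_l,q_i\rangle,
 \qquad\langle b_i,q_i\rangle\ge\sqrt\sigma.
\]
Given $z_l$ for $l>i$, at most one integer $z_i$ makes this expression smaller than $\sqrt\sigma/2$ in absolute value. By Bessel's inequality, at most $4\|\Pi z\|^2/\sigma\le\sigma w$ indices have $|\langle\Pi z,q_i\rangle|\ge\sqrt\sigma/2$. These indices and the values of $u$ on them determine $u$ by backward substitution. There are therefore at most $(3n+1)^{\lfloor\sigma w\rfloor}$ choices, so $H(U\mid U_S)\le\sigma w\log(6n)$. Adding \eqref{eq:HS} bounds $H(U)=\log|\cL|$ as claimed.
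\end{proof}

We next replace the norm condition by a condition on supports.

\begin{proposition}\label{prop:sparse}
Let $A\in\BO(n,k)$. Let $\cL$ be a set of ternary vectors of weight $w\ge1$ such that $\wt(A^\top(u-v))\le n/L^8$ for all $u,v\in\cL$. Then
\[
 |\cL|\le(6n)^{(1-k/n+3\sigma)w}.
\]
\end{proposition}

\begin{proof}
Put $\ell=\lfloor\sigma w\rfloor$. We assign to each $u\in\cL$ a vector $\widetilde u$, from a fixed family of size at most $(2n)^\ell$, such that
\[
 \|A^\top(u-\widetilde u)\|_\infty\le4\sqrt{wL/\sigma}.
\]
If $\ell=0$, take $\widetilde u=0$ and use $w\le\sqrt{w/\sigma}$. Otherwise $\ell\ge\sigma w/2$. Sample $i_1,\dots,i_\ell$ independently and uniformly from the support of $u$, and put $\widetilde u=(w/\ell)\sum_au_{i_a}e_{i_a}$. Each entry of $A^\top\widetilde u$ is an average of $\ell$ independent variables with values $\pm w$, and its mean is the corresponding entry of $A^\top u$. By Hoeffding's inequality, the required bound fails with probability at most $2ne^{-4L}<1$. So a suitable $\widetilde u$ exists.

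Let $\Pi=AA^\top/n$. If $\widetilde u=\widetilde v$, then
\[
 \|\Pi(u-v)\|^2=\frac1n\|A^\top(u-v)\|^2\le\frac{64wL}{\sigma L^8}=\frac{64w}{L^5}\le\frac{\sigma^2w}4.
\]
Apply Lemma~\ref{lem:prediction} to each of the at most $(6n)^{\sigma w}$ classes with a common $\widetilde u$.
\end{proof}

\subsection{Counting orthogonal columns in a lattice}

Call a sign vector $y\in\Lambda$ \emph{exceptional} for $(\Lambda,\lambda)$ if
\[
 \Theta_\lambda(\Lambda\cap y^\perp)\ge n^{-1/4}\,\Theta_\lambda(\Lambda).
\]
Imposing orthogonality to any other sign vector of $\Lambda$ removes all but a polynomially small fraction of the mass. The next result bounds the number of exceptional vectors in every lattice.

\begin{proposition}\label{prop:exceptional}
Let $\Lambda$ be a lattice, $\lambda\ge1/L$, $x\in\{-1,1\}^n$ and $w\ge0$. At most $\exp(8\lambda w+n/L^{14})$ vectors $y$ with $d_H(x,y)\le w$ are exceptional for $(\Lambda,\lambda)$.
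\end{proposition}

\begin{proof}
Write $\Theta=\Theta_\lambda$ and put $\eta=L^{-16}$.

\emph{Step 1: a sublattice whose Gaussian is spread modulo $2$.}
Call $z\in\Z^n$ short if $\|z\|\le n$. For a lattice $K$, let $K^\circ$ be the lattice generated by its short vectors. The integer vectors that are not short have total mass at most $e^{-\lambda n^2/2}\vartheta(\lambda/2)^n\le1$. Hence $\Theta(K)\le2\Theta(K^\circ)$.

For $M=M^\circ$, let $\psi(M)$ be the greatest length of a sequence of short vectors that generates $M$ and in which no term belongs to the lattice generated by its predecessors. Each term either raises the rank and multiplies the covolume by at most $n$, or preserves the rank and divides the covolume by at least $2$. Sublattices of $\Z^n$ have covolume at least $1$ in their span. Thus $\psi(M)\le n+n\log_2n\le2nL$.

Among the finitely many lattices $M=M^\circ\subseteq\Lambda$, choose one that maximizes $2^{-\eta\psi(M)}\Theta(M)$. Comparison with $\Lambda^\circ$ gives
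\begin{equation}\label{eq:massM}
 \Theta(\Lambda)/\Theta(M)\le2^{1+2\eta nL}.
\end{equation}
Suppose that $2M\subseteq K\subseteq M$ and $[M:K]=2^b$. A longest sequence for $K^\circ$ extends to a sequence of the same kind for $M$. The added terms generate $M/K\cong\F_2^b$, so $\psi(M)\ge\psi(K^\circ)+b$. By maximality,
\[
 \Theta(K)\le2\Theta(K^\circ)\le2^{1-\eta b}\Theta(M).
\]
Let $Z$ be the discrete Gaussian on $M$, and let $\mu$ be its law in $M/2M\cong\F_2^D$, where $D\le n$. We have shown that $\mu(V)\le2^{1-\eta b}$ for every linear subspace $V$ of codimension $b$. The Fourier coefficients of $\mu$ are nonnegative by Lemma~\ref{lem:gaussian}(i), so no coset of $V$ has more mass than $V$. Thus Lemma~\ref{lem:mixing} applies to $\mu$.

\emph{Step 2: few large Fourier coefficients modulo a power of $2$.}
For $R\ge1$, let $\mathcal A_j(R)$ be the set of homomorphisms $\chi:M\to\R/\Z$ with $2^j\chi=0$ and $g_M(\chi)\ge e^{-R}$. By Lemma~\ref{lem:gaussian}(i), doubling maps $\mathcal A_j(R)$ into $\mathcal A_{j-1}(4R)$. By the same lemma, two elements with the same image differ by an element of $\mathcal A_1(4R)$. Induction gives
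\[
 |\mathcal A_j(R)|\le|\mathcal A_1(4^jR)|^j.
\]
Fix $j$ with $Q:=2^j\in(n^{1/3}/2,n^{1/3}]$. Then $j\le L$, and Lemma~\ref{lem:mixing} yields
\begin{equation}\label{eq:spectrum}
 \log|\mathcal A_j(L)|\le L\bigl(\eta n+\eta^{-C_1}n^{2/3}L\bigr)\le2\eta nL.
\end{equation}

\emph{Step 3: a label for each exceptional vector.}
Let $q$ be the power of two in $(n^{1/20}/2,n^{1/20}]$. For $a\in\Z/Q\Z$, define $\chi_{a,y}(z)=a\langle z,y\rangle/Q\bmod1$ on $M$. If $y$ is exceptional, Lemma~\ref{lem:gaussian}(ii) with $N=\Lambda\cap y^\perp$ gives
\[
 n^{-1/4}\le\Pr(\langle Z,y\rangle=0)\le\Pr\bigl(Q\text{ divides }\langle Z,y\rangle\bigr)=\frac1Q\sum_{a\in\Z/Q\Z}g_M(\chi_{a,y}).
\]
The $q$ residues with $qa=0$ contribute at most $q/Q\le n^{-1/4}/2$. Some other residue $a$ therefore has $g_M(\chi_{a,y})\ge n^{-1/4}/2$. Its additive order is a multiple of $q$, and $\chi_{a,y}\in\mathcal A_j(L)$. Choose one such $a$ and give $y$ the label $(y+M,\ a,\ \chi_{a,y})$.

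Fix one exceptional $y_0$ with $d_H(x,y_0)\le w$; if there is none, we are done. Every $y$ being counted satisfies $y-y_0\in\Lambda$ and $\|y-y_0\|^2\le8w$. By Lemma~\ref{lem:gaussian}(iii), the coset $y-y_0+M$ has mass at least $e^{-8\lambda w}\Theta(M)$. So at most $e^{8\lambda w}\Theta(\Lambda)/\Theta(M)$ cosets occur. By \eqref{eq:massM} and \eqref{eq:spectrum}, the number of labels is at most $\exp(8\lambda w+5\eta nL)$.

\emph{Step 4: few vectors share a label.}
If $y$ and $y'$ have the same label, then $z=y-y'\in M$ and $\chi_{a,y}(z)=\chi_{a,y'}(z)$. Hence $a\|z\|^2=0$ in $\Z/Q\Z$, and $q$ divides $\|z\|^2=4d_H(y,y')$. For each $y$ with this label, consider the function
\[
 P_y(v)=\prod_{1\le t\le n,\ q\mid4t}\bigl(d_H(v,y)-t\bigr),\qquad v\in\{-1,1\}^n.
\]
It is a polynomial of degree at most $4n/q$. It is nonzero at $y$ and vanishes at all other vectors with this label. These functions are therefore linearly independent, so there are at most $(n+1)^{4n/q}$ of them. Finally, $5\eta nL+(4n/q)\log(n+1)\le n/L^{14}$.
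\end{proof}

Applying this bound at a decreasing sequence of values of $\lambda$ controls many columns at once.

\begin{proposition}\label{prop:block}
Let $\Lambda$ be a lattice of rank at most $m$, let $t\le m$ and $w\ge W$, and let $x_1,\dots,x_t$ be sign vectors. There are at most $\exp(C_2mw/L)$ tuples $(y_1,\dots,y_t)$ of pairwise orthogonal sign vectors in $\Lambda$ with $d_H(x_j,y_j)\le w$ for all $j$.
\end{proposition}

\begin{proof}
Put $\lambda_i=2^{-i}L$ for $0\le i\le I$, where $1/L\le\lambda_I<2/L$. Given a tuple, start with the lattice $\Lambda$ and run stages $i=0,\dots,I$. In stage $i$, as long as some unselected $y_j$ is not exceptional for the current lattice and $\lambda_i$, select the first such vector and intersect the current lattice with $y_j^\perp$. By orthogonality, all unselected vectors stay in the current lattice. Let $\Lambda_i$ be the lattice at the end of stage $i$.

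Each selection in stage $i$ divides $\Theta_{\lambda_i}$ by more than $n^{1/4}$. By \eqref{eq:massrange}, the number $k_i$ of these selections satisfies
\[
 k_i\le4m\log\vartheta(\lambda_i)/L.
\]

To count the tuples, first record for each $j$ the stage in which $y_j$ is selected, or that it is never selected. There are at most $(I+2)^t$ records. Then choose the vectors in order of stage, noting that $\Lambda_i$ is determined by the vectors selected through stage $i$.

A vector selected in stage $0$ has at most $(n+1)^w\le\exp(2\lambda_0w)$ possible values. A vector selected in stage $i\ge1$ is exceptional for $(\Lambda_{i-1},\lambda_{i-1})$. By Proposition~\ref{prop:exceptional}, it has at most $\exp(16\lambda_iw+n/L^{14})$ possible values. A vector that is never selected is exceptional for $(\Lambda_I,\lambda_I)$ and has at most $\exp(16w/L+n/L^{14})$ possible values.

Since $w\ge W$, both $n/L^{14}$ and $\log(I+2)$ are at most $w/L$. The logarithm of the number of tuples is thus at most
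\[
 \frac{64mw}L\sum_{i=0}^I\lambda_i\log\vartheta(\lambda_i)+\frac{18tw}L.
\]
We have $\lambda\log\vartheta(\lambda)\le\sqrt{\pi\lambda}$ for $\lambda\le1$ and $\lambda\log\vartheta(\lambda)\le4\lambda e^{-\lambda}$ for $\lambda\ge1$. The dyadic sum is therefore bounded by an absolute constant.
\end{proof}

\subsection{Counting feasible matrices at a given distance}

For $X\in\BO(n,r)$, let $N_X(d):=|\{Y\in\BO(n,r):d_H(X,Y)=d\}|$.

\begin{theorem}\label{thm:count}
Let $\delta\in(0,1]$ and $n\ge n_0(\delta)$. For all $1\le r\le n$, $X\in\BO(n,r)$ and $d\ge1$,
\[
 N_X(d)\le\exp\Bigl(d\Bigl[(1+\delta)\frac{n-r}n\log n+\frac{C_3}{\delta\log n}\Bigr]\Bigr).
\]
\end{theorem}

\begin{proof}
Set
\[
 \gamma=\delta/2,\qquad\tau=\varepsilon+3\sigma,\qquad\beta=\bigl((1+\gamma)\varepsilon+6\sigma\bigr)\log(6n).
\]
Then $(1+\gamma)\tau\log(6n)\le\beta\le(1+\delta)\varepsilon L+7/L$. It suffices to prove $N_X(d)\le\exp(\beta d+O(d/(\gamma L)))$. For a matrix $Y$ being counted, write $u_j=(x_j-y_j)/2$ and $w_j=\wt(u_j)$, so that $\sum_jw_j=d$.

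\medskip\noindent\textbf{Case 1: $d\le n^{1-\gamma/4}$.}
Suppose that exactly $t\le d$ columns change. Each $u_j$ is orthogonal to all unchanged columns, so $\wt(X^\top u_j)\le t$. Since $2t\le n/L^8$, Proposition~\ref{prop:sparse} shows that at most $(6n)^{\tau w}$ ternary vectors $u$ of weight $w$ satisfy $\wt(X^\top u)\le t$. This family does not depend on $j$.

For a changed column, $\langle x_j,u_j\rangle=w_j\ne0$. So once the vector $u_j$ is given, there are at most $t$ choices for its index $j$. The matrix $Y$ is determined by the unordered set of $t$ pairs $(j,u_j)$. Summing over the possible weights, the number of such $Y$ is at most
\[
 \binom{d-1}{t-1}\frac{t^t}{t!}(6n)^{\tau d}\le\binom dte^t(6n)^{\tau d}.
\]
Lemma~\ref{lem:distance} gives $t\le d(s+t)/n\le\tau d$. Moreover,
\[
 \sum_{t\le\tau d}\binom dte^t\le(e/\sigma)^{\tau d}(1+\sigma)^d\le(e^2L^2)^{\tau d}\le n^{\gamma\tau d}.
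\]
Hence $N_X(d)\le e^{\beta d}$.

\medskip\noindent\textbf{Case 2: $d>n^{1-\gamma/4}$.}
We specify the columns of $Y$ in four steps.

\emph{Step 1: a sample of columns.}
Call $Y$ \emph{admissible} for $J\subseteq[r]$ if
\begin{enumerate}
\item[(a)] $\sum_{j\in J}w_j\le2\sigma d$, and
\item[(b)] every ternary $z$ with $Y_J^\top z=0$ satisfies $\wt(Y^\top z)\le3L^3\wt(z)$.
\end{enumerate}
Fix $Y$ and include each index in $J$ independently with probability $\sigma$. Condition (a) fails with probability at most $1/2$. A given $z$ of weight $m\ge1$ violates (b) with probability at most $(1-\sigma)^{3L^3m}\le n^{-3m}$. So (b) fails with probability at most $\sum_{m\ge1}(2n)^mn^{-3m}\le1/6$. By averaging, there is one set $J$ for which at least $N_X(d)/3$ of the matrices are admissible. Fix this $J$ and count only those matrices.

By (a), there are at most $(n^2+1)^{2\sigma d}\le e^{5d/L}$ choices for $Y_J$. At most $d/W$ indices have $w_j>W$. These indices and their weights have at most $(n^2+1)^{d/W}\le e^{d/L}$ possibilities. Fix all these data, and fix one admissible matrix $Y^*$ that realizes them.

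Relabel the indices $j\notin J$ with $w_j>W$ as $1,\dots,T$, so that $w_1\ge\dots\ge w_T$. Here $T$ may be zero. Put
\[
 t_0=\lceil\gamma s+\sigma n\rceil,\qquad d_0=\sum_{j\le\min\{t_0,T\}}w_j.
\]

\emph{Step 2: columns $j\notin J$ with $w_j\le W$.}
Such a column belongs to
\[
 \cL_j=\{y\in\{-1,1\}^n:d_H(x_j,y)\le W,\ Y_J^\top y=0\}.
\]
For distinct $y,y'\in\cL_j$, put $z=(y-y')/2$. Condition (b) for $Y^*$ gives
\[
 \wt\bigl((Y^*)^\top z\bigr)\le6L^3W\le n/L^8.
\]
Apply Proposition~\ref{prop:sparse} to $A=Y^*$ and the vectors $(x_j-y)/2$. It shows that at most $(6n)^{\tau w}$ members of $\cL_j$ have distance $w\ge1$ from $x_j$.

Also, $z$ is orthogonal to at least $r-\sigma n$ columns of $Y^*$, so $d_H(y,y')\ge1/\tau$ by Lemma~\ref{lem:distance}. Thus at most one member of $\cL_j$ has distance less than $1/(2\tau)$ from $x_j$. Since $\tau L\ge1/L$, we obtain
\[
 \sum_{y\in\cL_j}e^{-\beta d_H(x_j,y)}
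 \le1+\sum_{w\ge1/(2\tau)}n^{-\gamma\tau w}
 \le1+n^{-\gamma/2}\Bigl(1+\frac L\gamma\Bigr)\le1+n^{-\gamma/3}.
\]
The columns in this step have total weight at most $d-d_0$. Multiplying the last bound over $j$ shows that the number of joint choices for them is at most
\[
 \exp\bigl(\beta(d-d_0)+n^{1-\gamma/3}\bigr)\le\exp\bigl(\beta(d-d_0)+d/L\bigr).
\]

\emph{Step 3: columns $t_0<j\le T$.}
Put $t_a=2^at_0$. For the integers $a\ge0$ with $t_a<T$, choose the blocks $t_a<j\le\min\{t_{a+1},T\}$ in decreasing order of $a$. When block $a$ is reached, at most $t_{a+1}$ columns remain unknown. The integer vectors orthogonal to all known columns form a lattice of rank at most $s+t_{a+1}\le3t_a/\gamma$. Proposition~\ref{prop:block}, with $w=w_{t_a}>W$, bounds the number of choices for the block by $\exp(3C_2t_aw_{t_a}/(\gamma L))$.

By monotonicity, $t_0w_{t_0}\le\sum_{j\le t_0}w_j$, and $t_aw_{t_a}\le2\sum_{t_{a-1}<j\le t_a}w_j$ for $a\ge1$. Hence $\sum_at_aw_{t_a}\le2d$. All blocks together have at most $\exp(6C_2d/(\gamma L))$ possible values.

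\emph{Step 4: columns $j\le\min\{t_0,T\}$.}
Let $A$ consist of the columns already chosen, of which there are at least $r-t_0$. For each remaining $j$, both $w_j$ and $A^\top u_j=A^\top x_j/2$ are known. Proposition~\ref{prop:sparse} bounds the number of choices for $u_j$ by
\[
 (6n)^{((s+t_0)/n+3\sigma)w_j}\le e^{\beta w_j}.
\]
This step contributes a factor of at most $e^{\beta d_0}$.

Multiplying the four counts gives
\[
 N_X(d)\le3\exp\Bigl(\beta d+\frac{7d}L+\frac{6C_2d}{\gamma L}\Bigr).
\]
Since $3\le e^{d/L}$ in this case, the proof is complete.
\end{proof}

\begin{remark}
For $r=n$, summing over $d\le n^2$ shows that there are at most $\exp(O(n^2/\log n))$ Hadamard matrices of order $n$. In particular, Theorem~\ref{thm:count} contains the bound $2^{o(n^2)}$ asked for in \cite{FJZ}.
\end{remark}

\section{Exact Completion and Sampling Thresholds}\label{sec:completion}

\subsection{Completion guarantees}

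The quality of the observations is measured by the Bhattacharyya parameter
\[
 B(\rho,p):=1-\rho+2\rho\sqrt{p(1-p)}.
\]
Without noise, $B(\rho,0)=1-\rho$.

\begin{theorem}\label{thm:completion}
Let $\delta\in(0,1]$, $n\ge n_1(\delta)$ and $X\in\BO(n,r)$. If
\begin{equation}\label{eq:condition}
 -\log B(\rho,p)\ge(1+\delta)\frac{n-r}n\log n+\frac{C_4}{\delta\log n},
\end{equation}
then exact completion fails with probability at most $(1+\log n)n^{-\delta/2}$. For $r=n$, it fails with probability at most $(1+\log n)e^{-n/\log n}$.
\end{theorem}

\begin{proof}
Fix a feasible $Y$ at distance $d$ from $X$. Among the $d$ positions where they differ, let $F$ be the number observed with a flipped sign, and let $U$ be the number observed correctly. Then $f(Y)\le f(X)$ if and only if $F\ge U$. For $p=0$, this has probability $(1-\rho)^d$. For $p>0$, Markov's inequality with $\theta=\sqrt{(1-p)/p}$ gives
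\[
 \Pr(F\ge U)\le\mathbb E\,\theta^{F-U}=B(\rho,p)^d.
\]
Take $C_4=2C_3+1$ and apply Theorem~\ref{thm:count} with $\delta/2$. By \eqref{eq:condition},
\[
 N_X(d)B(\rho,p)^d\le e^{-\kappa d},\qquad\kappa:=\delta\varepsilon L/2+1/L.
\]
By Lemma~\ref{lem:distance} and a union bound, the failure probability is at most
\[
 \sum_{d\ge n/(s+1)}e^{-\kappa d}\le(1+L)\exp\Bigl(-\frac{\delta sL/2+n/L}{s+1}\Bigr).
\]
Both claims follow, the first because $n/L\ge\delta L/2$.
\end{proof}

\begin{corollary}\label{cor:hadamard}
Let $H$ be a Hadamard matrix of sufficiently large order $n$. If
\[
 \rho(1-2p)^2\ge\frac{2C_4}{\log n},
\]
then exact completion holds with probability at least $1-(1+\log n)e^{-n/\log n}$. In particular, $H$ has a set of $O(n^2/\log n)$ entries on which no other Hadamard matrix agrees with it.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:completion} with $\delta=1$, using
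\[
 -\log B(\rho,p)\ge\rho\bigl(1-\sqrt{1-(1-2p)^2}\bigr)\ge\rho(1-2p)^2/2.
\]
For the last claim, take $p=0$ and $\rho=2C_4/\log n$, and note that $|\cI|\le2\rho n^2$ with probability at least $1/2$.
\end{proof}

\begin{remark}
These guarantees transfer to the continuous model of Lv and Xiao. If $\BO(n,r)\ne\emptyset$, $f$ is $L_f$-Lipschitz on $[-1,1]^{n\times r}$, and $\bar\mu>2L_f\sqrt{nr}$, they show that $f(Y)+\bar\mu\|Y^\top Y-nI_r\|_F$ has the same global minimizers over this box as $f$ has over $\BO(n,r)$ \cite[Section~3.3]{LX}. In \eqref{eq:model} one may take $L_f=2\sqrt{nr}$. Thus, whenever exact completion holds, $X$ is the unique global minimizer of the penalty model for every $\bar\mu>4nr$.
\end{remark}

\subsection{Sharpness of the leading term}

A Hadamard matrix $G$ is \emph{skew} if $G+G^\top=2I$. Such matrices exist in every order that is a power of two, by iterating
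$G\mapsto\left(\begin{smallmatrix}G&G\\-G^\top&G^\top\end{smallmatrix}\right)$ from $G=(1)$.

\begin{proposition}\label{prop:lower}
Let $n=ws$, where $w\ge2$ is the order of a Hadamard matrix and $s$ is the order of a skew Hadamard matrix. Some $X\in\BO(n,n-s)$ has $s$ pairwise disjoint trades of size $w$. If $\delta\in(0,1)$ and
\[
 -\log(1-\rho)\le(1-\delta)\frac sn\log n,
\]
then exact completion holds for this $X$ with probability at most $\exp(-sn^{\delta-1})$.
\end{proposition}

\begin{proof}
Let $h_1,\dots,h_w$ be the columns of a Hadamard matrix of order $w$, and let $G=I_s+S$ be skew Hadamard. Then $S$ has zero diagonal, all its other entries are $\pm1$, and $S^\top S=(s-1)I_s$. For a diagonal matrix $D$ of order $s$ with diagonal entries $\pm1$, put
\[
 X_D=\bigl[\,h_1\otimes D+h_2\otimes S,\ \ h_3\otimes G,\ \dots,\ h_w\otimes G\,\bigr].
\]
This is an $n\times(n-s)$ sign matrix, since $D$ and $S$ have complementary supports. Different blocks are orthogonal. The first block has Gram matrix $wI_s+w(s-1)I_s=nI_s$, and the others also have Gram matrix $nI_s$. So $X_D$ is feasible for every $D$.

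Take $X=X_{I_s}$. Negating the $i$th diagonal entry of $D$ changes exactly $w$ entries, all in column $i$. Exact completion requires $\cI$ to meet each of these $s$ disjoint trades. Since $(1-\rho)^w\ge n^{\delta-1}$, this has probability at most $(1-n^{\delta-1})^s$.
\end{proof}

When $\BO(n,r)\ne\emptyset$, let $\rho^*(n,r)$ be the least $\rho$ such that, for each $X\in\BO(n,r)$, noiseless exact completion holds with probability at least $1/2$.

\begin{corollary}\label{cor:threshold}
Let $n\to\infty$, where $n$ and $s=n-r$ are powers of two, $s\le n/2$ and $s\log^2n/n\to\infty$. Then
\[
 -\log\bigl(1-\rho^*(n,r)\bigr)=(1+o(1))\frac{n-r}n\log n.
\]
The same formula holds if $1/2$ in the definition of $\rho^*$ is replaced by any fixed probability in $(0,1)$.
\end{corollary}

\begin{proof}
For fixed $\delta$, the second term in \eqref{eq:condition} is of smaller order than the first, so Theorem~\ref{thm:completion} gives the upper bound. Since $sn^{\delta-1}\to\infty$, Proposition~\ref{prop:lower} gives the lower bound. Now let $\delta\downarrow0$.
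\end{proof}

\begin{remark}
The critical number of missing columns is thus of order $n/\log n$. If $n-r=o(n/\log n)$, then $\rho^*\to0$ by Theorem~\ref{thm:completion}, with no arithmetic restriction beyond feasibility. If $n-r\gg n/\log n$, then $\rho^*\to1$ along the dimensions in Corollary~\ref{cor:threshold}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We bounded the number of binary orthogonal matrices at each Hamming distance from an arbitrary one. As a consequence, a random $O(1/\log n)$ fraction of the entries identifies any given Hadamard matrix of large order with high probability, even under sign noise of a fixed rate below $1/2$. For rectangular matrices in the dimensions of Corollary~\ref{cor:threshold}, the same bound gives the worst-case threshold with its leading constant.

Two questions remain open. First, we have not determined the order of the threshold for $r=n$. An unobserved row can be negated, which forces $\rho^*\ge(1-o(1))\log n/n$, far below our upper bound. Second, our results are asymptotic and concern global minimizers. They show that a limiting transition at a positive ratio cannot be caused by a lack of information. They do not decide whether a polynomial-time method can succeed at a vanishing ratio.

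\appendix
\section{A Mixing Estimate over $\F_2$}

For a probability measure $\nu$ on $\F_2^b$, write $\|\nu\|_2^2=\sum_x\nu(x)^2$ and $H_2(\nu)=-\log_2\|\nu\|_2^2$. We use two published results, with absolute implied constants.

\begin{enumerate}
\item[i.] The weighted Balog--Szemer\'edi--Gowers lemma (\cite{BG}; see \cite[Section~1.4]{Tao}). If $R\ge2$ and $\|\nu*\nu\|_2\ge\|\nu\|_2/R$, then there are $A\subseteq\F_2^b$ and $x\in\F_2^b$ with
\[
 |A+A|\le R^{O(1)}|A|,\qquad|A|\le R^{O(1)}\|\nu\|_2^{-2},\qquad\nu(x+A)\ge R^{-O(1)}.
\]
\item[ii.] The polynomial Freiman--Ruzsa theorem \cite{GGMT}. A nonempty $A\subseteq\F_2^b$ with $|A+A|\le R|A|$ is covered by at most $2R^{12}$ cosets of a subspace of size at most $|A|$.
\end{enumerate}

Put $\kappa=H_2(\nu*\nu)-H_2(\nu)\ge0$. Applying (i) with $R=2^{\kappa+1}$ and then (ii) gives a subspace $V$ and a point $x$ such that
\begin{equation}\label{eq:flatten}
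 \dim V\le H_2(\nu)+C_0(\kappa+1),\qquad\nu(x+V)\ge2^{-C_0(\kappa+1)},
\end{equation}
where $C_0\ge1$. As in \cite{DG}, we iterate this statement while tracking all linear images of the measure.

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
Say that a probability measure $\omega$ on $\F_2^D$ has property $\mathsf P(a,E)$ if $H_2(\pi\omega)\ge ab-E$ for every $b$ and every linear surjection $\pi:\F_2^D\to\F_2^b$. Here $\pi\omega$ is the image measure. The hypothesis implies that $\mu$ has $\mathsf P(\eta,1)$.

Put $c=1/(3C_0)$. We claim that if $\omega$ has $\mathsf P(a,E)$ with $0<a\le1\le E$, then $\omega*\omega$ has $\mathsf P(a+ca(1-a),3E)$. Fix $\pi$, put $\nu=\pi\omega$ and $h=H_2(\nu)$, and take $\kappa$ and $V$ as in \eqref{eq:flatten}. The image of $\nu$ in $\F_2^b/V$ has $H_2$ at most $2C_0(\kappa+1)$. Property $\mathsf P(a,E)$ therefore gives
\[
 a\bigl(b-h-C_0(\kappa+1)\bigr)-E\le2C_0(\kappa+1),
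\]
so $\kappa+1\ge c(a(b-h)-E)$. Using $h\ge ab-E$, we get
\[
 H_2(\nu*\nu)=h+\kappa\ge(1-ca)h+cab-cE-1\ge\bigl(a+ca(1-a)\bigr)b-3E.
\]
Since $\pi(\omega*\omega)=\nu*\nu$, this proves the claim.

Each application multiplies $a$ by at least $1+c/2$ while $a\le1/2$. After that, it multiplies $1-a$ by at most $1-c/2$. So for some $i=O(\log(1/\eta))$, the $2^i$-fold convolution of $\mu$ has $\mathsf P(1-\eta,3^i)$. Take $\pi$ to be the identity. Parseval's identity gives
\[
 \sum_\chi|\widehat\mu(\chi)|^{2^{i+1}}\le2^{\eta D+3^i}.
\]
Hence at most $\exp(\eta D+3^i+2^{i+1}K)$ characters satisfy $|\widehat\mu(\chi)|\ge e^{-K}$. Since $K\ge1$ and $\eta\le1/2$, this is at most $\exp(\eta D+\eta^{-C_1}K)$ for an absolute constant $C_1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Asym} An asymptotic form of the Hadamard conjecture. arXiv:2612.12372, 2026.
\bibitem{ABT} F.~J. Arag\'on Artacho, J.~M. Borwein and M.~K. Tam. Douglas--Rachford feasibility methods for matrix completion problems. arXiv:1308.4243, 2013.
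\bibitem{Babai} L. Babai. On Lov\'asz' lattice reduction and the nearest lattice point problem. \emph{Combinatorica} 6, 1986.
\bibitem{BG} J. Bourgain and A. Gamburd. Uniform expansion bounds for Cayley graphs of $\mathrm{SL}_2(\F_p)$. \emph{Ann. of Math.} 167, 2008.
\bibitem{Davis} D. Davis. Counting partial Hadamard matrices in the cubic regime. arXiv:2603.30013, 2026.
\bibitem{dLL} W. de Launey and D.~A. Levin. A Fourier-analytic approach to counting partial Hadamard matrices. arXiv:1003.4003, 2010.
\bibitem{Del} P. Delsarte. Four fundamental parameters of a code and their combinatorial significance. \emph{Inform. and Control} 23, 1973.
\bibitem{DG} D. Doron and J. Goodman. Low-error extractors. arXiv:2612.49346.
\bibitem{FJZ} A. Ferber, V. Jain and Y. Zhao. On the number of Hadamard matrices via anti-concentration. \emph{Combin. Probab. Comput.} 31, 2022. arXiv:1808.07222.
\bibitem{GGMT} W.~T. Gowers, B. Green, F. Manners and T. Tao. On a conjecture of Marton. \emph{Ann. of Math.} 201, 2025.
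\bibitem{HQ} H. Hatami and Y. Qian. Teaching dimension, VC dimension, and critical sets in Latin squares. \emph{J. Comb.} 9, 2018.
\bibitem{KPS} S. Khanna, A. Putterman and M. Sudan. Code sparsification and its applications. \emph{Proc. SODA}, 2024.
\bibitem{KW} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41, 1982.
\bibitem{LX} R. Lv and L. Xiao. Error bounds and a smoothing penalty method for binary orthogonal optimization. arXiv:2610.14416, 2026.
\bibitem{OW} P. \'O Cath\'ain and I.~M. Wanless. Trades in complex Hadamard matrices. arXiv:1502.02353, 2015.
\bibitem{RY} A. Rao and A. Yehudayoff. Anticoncentration and the exact gap-Hamming problem. \emph{SIAM J. Discrete Math.} 36, 2022.
\bibitem{RS} O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. \emph{SIAM J. Discrete Math.} 31, 2017.
\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.
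\bibitem{Tao} T. Tao. \emph{Expansion in Finite Simple Groups of Lie Type}. Graduate Studies in Mathematics 164, American Mathematical Society, 2015.
\end{thebibliography}

\end{document}
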